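\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\gain}{\operatorname{gain}}

\title{The Price of an Unknown Lipschitz Constant: Exact per-iteration exponents and optimal inner loops for underestimate sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An underestimate sequence certifies the progress of a gradient method through a computable gap that shrinks at every iteration. On a smooth, strongly convex function with condition number $\kappa$, each iteration can multiply the gap by $1-\kappa^{-1/2}$ at a fixed cost, provided that the Lipschitz constant is known. We determine what remains possible when only the strong convexity constant is known. Consider deterministic methods that start from the standard quadratic underestimate and make $m$ oracle calls per iteration. A factor $1-c\kappa^{-\theta}$ can be guaranteed at every iteration and in every dimension if and only if $\theta\ge 1/r_m$, where $r_1=1$ and $r_{j+1}=(1+\sqrt{1+4r_j})/2$. Thus one call permits no acceleration, two calls give the reciprocal of the golden ratio, and no fixed number of calls recovers the exponent $1/2$. Recovering it takes an inner loop, whose optimal worst-case length is $\log_3\log_2\kappa+O(1)$. In high dimension, a randomized method that succeeds with probability $1/2$ still needs half this number of calls, up to an additive constant. These results concern single iterations rather than amortized cost.
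\end{abstract}

\section{Introduction}

We consider the unconstrained problem
\begin{equation}\label{eq:problem}
f^*=\min_{x\in\R^n}f(x),
\end{equation}
where one \emph{oracle call} at a point $y$ returns $f(y)$ and $\nabla f(y)$. The norm is Euclidean throughout.

\begin{assumption}\label{A}
The function $f$ is $\mu$-strongly convex for a known $\mu>0$, and $\nabla f$ is Lipschitz continuous. We write $L$ for its smallest Lipschitz constant and $\kappa=L/\mu$.
\end{assumption}

Geometric descent \cite{BLS} and optimal quadratic averaging \cite{DFR} solve \eqref{eq:problem} while maintaining a quadratic that lies below $f$. The difference between the current function value and the minimum of that quadratic bounds the error, and every iteration multiplies it by at most $1-\kappa^{-1/2}$. These methods do not need $L$, but they use exact line searches. Jahani, Gudapati, Ma, Tappenden and Tak\'a\v{c} \cite{UES} isolated this kind of guarantee under the name \emph{underestimate sequence} (UES). They showed that the line searches can be dropped when $L$ is known: their algorithm ASUESA attains the same factor with two oracle calls per iteration.

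When $L$ is unknown, \cite[Section~6]{UES} returns to an inner loop, namely the backtracking scheme of Nesterov \cite{Nes13}. Its amortized cost is constant, but a single iteration may take of order $\log\kappa$ trials. Simply cutting a search short does not work. The experiments in \cite[Section~7]{UES} show that quadratic averaging loses its contraction when its line search is limited to a few bisection steps. This raises two questions. Can some other iteration of fixed cost keep the accelerated contraction without knowing $L$? If not, how long must the inner loop be?

The closest work gives upper bounds. Bisection on a logarithmic scale shortens a step size search to a doubly logarithmic number of trials \cite{OT,CH}, and the size of a failed test can be used to choose the next trial \cite{CLW}. Adaptive methods without any line search are also known \cite{MM,LL}. Their guarantees describe the error after many iterations, and they do not assert that a certificate contracts in each one. On the other side, exact complexity bounds are available for strongly convex problems \cite{DT,Drori} and for continuing a smooth convex minimization from a given history \cite{GSW,Hist}, and worst-case guarantees can be converted into computable certificates \cite{GW}. Those results take the smoothness constant as given. We know of no earlier lower bound on the cost of an iteration of a UES when $L$ is unknown. A lower bound for locating a step size would not supply one, because a gap can also be reduced by raising the underestimate, with no descent at all.

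We answer both questions. The algorithms exploit exactly this second way of making progress: a rejected trial point still improves the underestimate. That idea is familiar from the null steps of bundle methods \cite{HUL}, and rejected trials are also put to use in \cite{CHJJS}. The hard instances are built with a resisting oracle \cite{NY}. What is new is the exact tradeoff between the two ways of making progress, and a family of functions showing that no method can improve on it.

\subsection{Contributions}
All statements are for problem \eqref{eq:problem} under Assumption~\ref{A}, in the model of Definition~\ref{def:method}.
\begin{itemize}
\item \textbf{The exact exponent for every budget.} With $m$ calls per iteration, a deterministic method can guarantee the contraction $1-\kappa^{-\theta_m}/40$, with $\theta_m$ as in Table~\ref{tab}. In dimension $n\ge2m+1$, no deterministic method can guarantee a smaller exponent, whatever the constant.
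\item \textbf{The optimal inner loop.} For $\kappa\ge2$, the contraction $1-\kappa^{-1/2}/60$ is attained with at most $1+\lceil\log_3\log_2\kappa\rceil$ calls per iteration. In the worst case over functions and dimensions, no deterministic method with this guarantee saves more than four calls. A smaller constant in place of $1/60$ changes only the additive term.
\item \textbf{Later iterations.} The bounds above use the first iteration. For methods that always hold the best certificate formed from their past calls, any prescribed iteration can be made hard, with $\theta_{m+1}$ in place of $\theta_m$, if the dimension is large enough.
\item \textbf{Randomized methods.} In high dimension, randomization does not improve $\theta_m$ if the contraction must hold almost surely. If it need only hold with probability $1/2$, the exponent is still at least $\theta_{2m}$.
\end{itemize}
None of this contradicts the amortized efficiency of backtracking. The price that we measure is that of a guarantee at \emph{every} iteration, which is the defining property of a UES.

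\subsection{Paper Outline}
Section~\ref{sec:model} fixes the model and the exponents. Section~\ref{sec:trial} quantifies the progress made by one call, and Section~\ref{sec:alg} turns this into two algorithms. The hard functions are constructed in Section~\ref{sec:hard} and used in Section~\ref{sec:lower} to prove the complexity bounds. Section~\ref{sec:conclusion} lists what remains open.

\section{Underestimate Sequences without the Lipschitz Constant}\label{sec:model}

By strong convexity, a call at $y$ yields the underestimate
\begin{equation}\label{eq:phi}
\phi(z;y):=f(y)+\ve{\nabla f(y)}{z-y}+\tfrac\mu2\nm{z-y}^2\le f(z),\qquad z\in\R^n.
\end{equation}

\begin{definition}[\cite{UES}]\label{def:UES}
Points $x_k$, functions $\phi_k$ and numbers $\alpha_k\in(0,1)$ form a UES of $f$ if, for every $k\ge0$,
\[
\phi_k\le f\qquad\text{and}\qquad \Delta_{k+1}\le(1-\alpha_k)\Delta_k,
\]
where $\phi_k^*=\min\phi_k$ and $\Delta_k=f(x_k)-\phi_k^*$.
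\end{definition}

\begin{definition}\label{def:method}
An \emph{$L$-free method} is given $n$, $\mu$, $x_0$ and the oracle's answer at $x_0$. It starts from $\phi_0=\phi(\cdot\,;x_0)$. In iteration $k$ it makes some oracle calls, each chosen using everything it has seen. It then selects $x_{k+1}$ among the points evaluated so far, and a function $\phi_{k+1}\le f$.
\end{definition}

The initialization is the one in \cite{UES}. Some convention is needed, since an arbitrarily low $\phi_0$ would make the early contractions free. The point $x_{k+1}$ must have been evaluated so that the gap can be computed. There is no restriction on memory, on arithmetic, on the location of the calls, or on the form of $\phi_{k+1}$.

Let $r_0=0$. For $j\ge1$, define $r_j\in[1,2)$ and $\theta_j$ by
\begin{equation}\label{eq:r}
r_j(r_j-1)=r_{j-1},\qquad \theta_j=1/r_j.
\end{equation}

\begin{table}[h]\centering
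\begin{tabular}{lccccc}\toprule
Calls per iteration $m$&1&2&3&4&5\\\midrule
Optimal exponent $\theta_m$&$1$&$(\sqrt5-1)/2\approx0.6180$&$0.5357$&$0.5115$&$0.5038$\\\bottomrule
\end{tabular}
\caption{The best exponent in $\alpha_k\ge c\kappa^{-\theta}$ for deterministic $L$-free methods, to four decimal places.}\label{tab}
\end{table}

\begin{proposition}
The exponents $\theta_m$ decrease strictly to $1/2$, and $\theta_m-1/2=\Theta(3^{-m})$.
\end{proposition}
\begin{proof}
By \eqref{eq:r}, $2-r_{j-1}=(2-r_j)(1+r_j)$, so $2-r_m=2\prod_{j=1}^m(1+r_j)^{-1}$. Each factor is at most $1/2$. Hence $\sum_j(2-r_j)<\infty$, and $\prod_j3/(1+r_j)$ converges.
\end{proof}

\section{The Progress Made by One Call}\label{sec:trial}

A \emph{state} is a pair $(x,\phi)$, where $x$ is an evaluated point and $\phi(z)=\phi^*+\frac\mu2\nm{z-v}^2$ lies below $f$. Fix a state with gap $\Delta=f(x)-\phi^*>0$, and put
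\[
g=\nabla f(x),\qquad \gamma=\max\Big\{1,\frac{\nm g^2}{2\mu\Delta}\Big\}.
\]
We use the standard inequality \cite[Theorem~2.1.5]{Nes04}
\begin{equation}\label{eq:coco}
f(x)\ge f(y)+\ve{\nabla f(y)}{x-y}+\tfrac1{2L}\nm{\nabla f(x)-\nabla f(y)}^2 .
\end{equation}
Taking $y$ to be the minimizer of $f$ gives $\nm g^2\le2L\Delta$, so $1\le\gamma\le\kappa$.

For a target $s\in(0,1]$, the \emph{trial point} is
\begin{equation}\label{eq:trial}
y=\begin{cases}x+\frac s2(v-x)&\text{if }s\le1/\gamma,\\[2pt] x-\frac{s}{2\mu\gamma}\,g&\text{if }s>1/\gamma.\end{cases}
\end{equation}
One call at $y$ produces a \emph{candidate state}. Its point is whichever of $x$ and $y$ has the smaller function value. Its quadratic is $(1-\lambda)\phi+\lambda\phi(\cdot\,;y)$, with $\lambda\in[0,1]$ chosen to make the minimum as large as possible, as in \cite{DFR}. Writing $g_y=\nabla f(y)$, that minimum equals
\begin{equation}\label{eq:average}
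\phi^*+\lambda\big(f(y)-\phi^*\big)+\lambda(1-\lambda)\Big(\ve{g_y}{v-y}+\tfrac\mu2\nm{v-y}^2\Big)-\tfrac{\lambda^2}{2\mu}\nm{g_y}^2,
\end{equation}
so $\lambda$ is available in closed form. Define $\gain(s)\ge0$ by writing the gap of the candidate as $(1-\gain(s))\Delta$, and define the \emph{score}
\[
b(s)=\min\{s,\ 40\gain(s)\}.
\]
None of these quantities involves $L$.

\begin{lemma}\label{lem:trial}
If $s\le1/\gamma$, then $b(s)\ge\min\{s,1/(\kappa s)\}$. If $s>1/\gamma$ and $\kappa s\le\gamma$, then $b(s)=s$.
\end{lemma}
\begin{proof}
After rescaling $f$ and its argument and adding a constant, we may assume that $\mu=\Delta=1$ and $\phi^*=0$. Then $f(x)=1$ and $L=\kappa$.

Let $s\le1/\gamma$ and $\beta=s/2$. If $f(y)\le1-\beta/2$, then $\gain(s)\ge s/4$ and we are done. Otherwise put $V=f(y)+\ve{g_y}{v-y}$. Since $y=(1-\beta)x+\beta v$, inequality \eqref{eq:coco} gives
\[
1-\tfrac\beta2<f(y)=(1-\beta)\big(f(y)+\ve{g_y}{x-y}\big)+\beta V
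\le(1-\beta)\Big(1-\tfrac1{2\kappa}\nm{g_y-g}^2\Big)+\beta V .
\]
It follows that $V>1/2$ and, because $\beta/(1-\beta)\le s$, that
\[
\nm{g_y-g}^2\le\kappa s(2V-1)\le\kappa sV^2 .
\]
Let $M=\max\{1/s,\kappa s\}\ge1$. We have $\nm g\le\sqrt{2\gamma}\le2\sqrt2\,V\sqrt M$, so $\nm{g_y}^2\le(1+2\sqrt2)^2V^2M\le15V^2M$. As $f(y)\ge0$, the expression \eqref{eq:average} is at least $\lambda(1-\lambda)V-\lambda^2\nm{g_y}^2/2$. The choice $\lambda=V/(2V+\nm{g_y}^2)$ now yields
\[
\gain(s)\ge\frac{V^2}{4V+2\nm{g_y}^2}\ge\frac1{8+30M}\ge\frac1{40M}.
\]

If $s>1/\gamma$, then $\gamma>1$ and $\nm g^2=2\gamma$. Smoothness gives $f(y)\le1-s+\kappa s^2/(4\gamma)$, which is at most $1-3s/4$ when $\kappa s\le\gamma$.
\end{proof}

\begin{remark}
If $L$ is known, the choice $s=\kappa^{-1/2}$ gives $b(s)=s$ in both cases of Lemma~\ref{lem:trial}. One call per iteration then attains the exponent $1/2$. The losses in Table~\ref{tab} are therefore due entirely to not knowing $L$.
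\end{remark}

The next lemma removes the case distinction, provided that the first trial is made at $s=1/\gamma$.

\begin{lemma}\label{lem:uniform}
Let $a_1=b(1/\gamma)$. Then $a_1\ge1/\kappa$, and
\begin{equation}\label{eq:tradeoff}
\max\{a_1,b(s)\}\ge\min\{s,1/(\kappa s)\}\qquad\text{for all }s\in(0,1].
\end{equation}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:trial} gives $a_1\ge\min\{1/\gamma,\gamma/\kappa\}\ge1/\kappa$. It also gives \eqref{eq:tradeoff}, unless $s>1/\gamma$ and $\kappa s>\gamma$. In that case $1/(\kappa s)$ is smaller than both $\gamma/\kappa$ and $1/\gamma$, hence smaller than $a_1$.
\end{proof}

\section{Algorithms and Convergence Guarantees}\label{sec:alg}

Each algorithm below describes one iteration. All of its trials start from the same state $(x_k,\phi_k)$, and the candidate with the smallest gap becomes the next state. No estimate of $L$ is carried between iterations. The method stops if the gap is zero.

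\subsection{A Fixed Number of Calls}

\begin{algorithm}[h]
\caption{One iteration with $m$ calls}\label{alg:fixed}
\begin{algorithmic}[1]
\STATE Set $a_1=b(1/\gamma)$.
\FOR{$j=2,\dots,m$}
\STATE Set $s=a_{j-1}^{\,r_j-1}$ and $a_j=\max\{a_{j-1},b(s)\}$.
\ENDFOR
\STATE Return the candidate with the smallest gap.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fixed}
Let Assumption~\ref{A} hold. Algorithm~\ref{alg:fixed} generates a UES with $\alpha_k=\kappa^{-\theta_m}/40$ for all $k$.
\end{theorem}
\begin{proof}
Each candidate quadratic is a convex combination of underestimates, so it lies below $f$. The returned candidate has gain at least $a_m/40$. It therefore suffices to show that $\kappa a_j^{r_j}\ge1$ for every $j$.

For $j=1$ this is Lemma~\ref{lem:uniform}. Let $j\ge2$. If $a_j\ge s$, then $a_j^{r_j}\ge a_{j-1}^{r_j(r_j-1)}=a_{j-1}^{r_{j-1}}$ and the claim follows by induction. Otherwise \eqref{eq:tradeoff} gives $1\le\kappa sa_j$, and $s\le a_j^{r_j-1}$ because $a_{j-1}\le a_j$.
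\end{proof}

\subsection{An Inner Loop for the Accelerated Rate}

The second algorithm keeps the best score $a$ together with a proven lower estimate $K$ of $\kappa$. It stops when the two numbers show that $a$ is large enough.

\begin{algorithm}[h]
\caption{One iteration with an inner loop}\label{alg:loop}
\begin{algorithmic}[1]
\STATE Set $a=b(1/\gamma)$ and $K=1/a$.
\WHILE{$a^2K<1/2$}
\STATE Set $s=(a/K)^{1/3}$, and then $a=\max\{a,b(s)\}$.
\STATE If $a<s$, set $K=1/(as)$.
\ENDWHILE
\STATE Return the candidate with the smallest gap.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:loop}
Let Assumption~\ref{A} hold. Algorithm~\ref{alg:loop} generates a UES with $\alpha_k=\kappa^{-1/2}/60$ for all $k$. An iteration makes one call if $\kappa\le2$, and at most $1+\lceil\log_3\log_2\kappa\rceil$ calls otherwise.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:uniform}, $1\le K\le\kappa$ holds after Step~1 and after every update in Step~4. Initially $a^2K\ge1/\kappa$. Suppose that a pass through the loop changes $(a,K)$ to $(a',K')$. If $a'\ge s$, then
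\[
(a')^2K'\ge s^2K=(a^2K)^{1/3}.
\]
If $a'<s$, then
\[
(a')^2K'=a'/s\ge a/s=(a^2K)^{1/3}.
\]
After $i$ passes we thus have $a^2K\ge\kappa^{-1/3^i}$, and the loop has ended once $3^i\ge\log_2\kappa$. At that time $a\ge(2\kappa)^{-1/2}$. The returned gain is at least $a/40$, and $40\sqrt2<60$.
\end{proof}

For example, five calls per iteration suffice whenever $\kappa\le2^{81}$.

\section{A Family of Hard Functions}\label{sec:hard}

We now show that the tradeoff \eqref{eq:tradeoff} cannot be beaten. By translation and scaling we take $x_0=0$ and $\mu=1$. The construction has $J$ levels. At each level the adversary either concedes all steps up to some length, or inserts an affine \emph{cut} that spoils all longer steps. A cut is steep in an unexplored direction, so it hardly raises the minimum of the function.

\subsection{Preliminary Technical Results}

For $\delta>0$, define the smoothed maximum
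\[
S_\delta(P,Q)=\max\{P,Q\}+\tfrac1{4\delta}\big(\max\{\delta-|P-Q|,0\}\big)^2 .
\]
It is at least $\max\{P,Q\}$, with equality when $|P-Q|\ge\delta$. Its partial derivatives are $\omega$ and $1-\omega$, where $\omega$ is the projection of $\frac12+\frac{P-Q}{2\delta}$ onto $[0,1]$. In particular it is convex and nondecreasing in each argument.

\begin{lemma}\label{lem:smax}
Let $P,Q:\R^n\to\R$ be convex with $\Lambda$-Lipschitz gradients, and let $\nm{\nabla P-\nabla Q}\le R$ everywhere. Then $S_\delta(P,Q)$ is convex, and its gradient is $(\Lambda+R^2/(2\delta))$-Lipschitz.
\end{lemma}
\begin{proof}
Convexity follows from the composition rule. The gradient is $\omega\nabla P+(1-\omega)\nabla Q$. Between two points at distance $d$, the weight $\omega$ changes by at most $Rd/(2\delta)$. This changes the gradient by at most $R^2d/(2\delta)$. With the weight held fixed, the gradient changes by at most $\Lambda d$.
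\end{proof}

Fix $J\ge1$, an exponent $\theta\in[1/2,\theta_J)$ and a number $\epsilon\in(0,1/32]$. Put
\[
\eta_j=2^{j-J-1}\quad(1\le j\le J),\qquad \sigma_j=1-\sum_{i=1}^j\eta_i\in(0,1]\quad(0\le j\le J),
\]
and define, working downwards from $j=J$,
\[
\rho_J=1/\theta,\quad\rho_{j-1}=\rho_j(\rho_j-1),\qquad\qquad \epsilon_J=\epsilon,\quad\epsilon_{j-1}=\eta_j^6\epsilon_j^3 .
\]
The map $\rho\mapsto\rho(\rho-1)$ is increasing on $[1,2]$ and fixes $2$. Hence $r_j<\rho_j\le2$ for all $j$. In particular $\rho_0>0$, and this is the only use of the hypothesis $\theta<\theta_J$.

Let $I\subseteq\{1,\dots,J\}$ be the set of levels that carry a cut. Starting from $a_0=\epsilon_0^{1/\rho_0}$, define
\begin{equation}\label{eq:params}
s_j=\frac{a_{j-1}^{\,\rho_j-1}}{\eta_j^3\epsilon_j},\qquad
a_j=\begin{cases}a_{j-1}&\text{if }j\in I,\\ s_j&\text{if }j\notin I,\end{cases}\qquad
\delta_j=\frac{\eta_js_j}5,\qquad G_j=\frac1{\sqrt{\eta_ja_{j-1}}},
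\end{equation}
and $K_j=\epsilon_j/a_j^{\rho_j}$ for $0\le j\le J$. As in Section~\ref{sec:alg}, $a_j$ measures the progress conceded so far and $K_j$ measures the condition number. Note that $s_j$, $\delta_j$ and $G_j$ depend only on $I\cap\{1,\dots,j-1\}$.

\begin{lemma}\label{lem:params}
For $1\le j\le J$ we have $2a_{j-1}<\delta_j<s_j<1$ and $K_j\ge K_{j-1}\ge1$. If $j\in I$, then $K_j=1/(\eta_j^3a_{j-1}s_j)$. Consequently $a_j$ is nondecreasing, $G_j$ is nonincreasing, and $G_j^2\ge2$.
\end{lemma}
\begin{proof}
We have $a_0<1$ and $K_0=1$. Suppose that $a_{j-1}<1$ and $K_{j-1}\ge1$. Since $\rho_j\le2$, we get $\eta_js_j\ge a_{j-1}/\epsilon_j>10a_{j-1}$, that is, $\delta_j>2a_{j-1}$. For the same reason,
\[
\frac{\epsilon_j}{s_j^{\rho_j}}=\frac{\epsilon_j(\eta_j^3\epsilon_j)^{\rho_j}}{a_{j-1}^{\rho_{j-1}}}\ge\frac{\epsilon_{j-1}}{a_{j-1}^{\rho_{j-1}}}=K_{j-1}\ge1 .
\]
This gives $s_j<1$. It also gives $K_j\ge K_{j-1}$, because $a_j\le s_j$ in both cases of \eqref{eq:params}. For $j\in I$, the formula for $K_j$ is a rearrangement of the definition of $s_j$.
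\end{proof}

\subsection{The Construction}

Let $e,u_1,\dots,u_J$ be orthonormal, and write $t(z)=\ve ez$. A \emph{base} is a convex differentiable function $p:\R\to\R$ such that $p(t)\ge-t$, $|p'|\le B$ for some $B\ge1$, and $p'$ is $\Lambda_0$-Lipschitz. Except in Section~\ref{sec:later}, we use $p(t)=-t$, with $B=1$ and $\Lambda_0=0$. The cuts are
\[
\ell_j(z)=\sigma_{j-1}t(z)-3\delta_j+G_j\ve{u_j}z,\qquad j\in I .
\]
Define, working downwards,
\begin{equation}\label{eq:hard}
\Psi_{J+1}=p\circ t,\qquad
\Psi_j=\begin{cases}S_{\delta_j}(\ell_j,\Psi_{j+1})&\text{if }j\in I,\\ \Psi_{j+1}&\text{if }j\notin I,\end{cases}
\qquad f_I=\tfrac12\nm\cdot^2+\Psi_1 .
\end{equation}
The order of nesting matters. Later cuts are placed inside earlier ones, so a steep early cut is never smoothed at the finer scale of a later one.

Clearly $\Psi_1\ge p\circ t$, and $\Psi_1\ge\ell_j$ for $j\in I$. Downward induction and continuity also show that, for $0\le j\le J$,
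\begin{equation}\label{eq:inactive}
\ell_i(y)<p(t(y))-\delta_i\ \text{ for all }i\in I\text{ with }i>j
\quad\Longrightarrow\quad \Psi_{j+1}=p\circ t\ \text{ near }y .
\end{equation}

\begin{lemma}\label{lem:props}
\leavevmode
\begin{enumerate}
\item[(i)] $\Psi_1$ is convex and its gradient is $(\Lambda_0+10B^2K_J)$-Lipschitz.
\item[(ii)] Let $\tau\in[0,1]$ satisfy $p(\tau)=-\tau$, and let $z_\tau=\tau e-\sum_{j\in I}2u_j/G_j$. Then $\Psi_1(z_\tau)=-\tau$ and $\nm{z_\tau}^2\le\tau^2+4a_J$. Hence $\min f_I\le\tau^2/2-\tau+2a_J$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $j\in I$. The gradient of $\Psi_{j+1}$ is a convex combination of $p'(t)e$ and the gradients of the later cuts. Its component along $e$ has size at most $B$. The rest is orthogonal to $u_j$ and has norm at most $G_j$. Therefore
\[
\nm{\nabla\ell_j-\nabla\Psi_{j+1}}^2\le(1+B)^2+2G_j^2\le4B^2G_j^2 .
\]
By Lemmas~\ref{lem:smax} and \ref{lem:params}, level $j$ adds at most $2B^2G_j^2/\delta_j=10B^2\eta_jK_j$ to the Lipschitz constant. Now use $K_j\le K_J$ and $\sum_j\eta_j<1$.

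(ii) For $j\in I$ we have $\ell_j(z_\tau)\le-1-3\delta_j<p(\tau)-\delta_j$, so \eqref{eq:inactive} applies. Moreover $\sum_{j\in I}4/G_j^2=4\sum_{j\in I}\eta_ja_{j-1}\le4a_J$.
\end{proof}

\subsection{What a Call Reveals}

Say that level $j$ \emph{stops} a point $y$ if either $j\in I$ and $t(y)>s_j$, or $j\notin I$ and $t(y)\le s_j$. Write $I_j=I\cap\{1,\dots,j\}$. The function $f_{I_j}$ is obtained from $f_I$ by deleting the cuts after level $j$. The next lemma says that a stopped call makes little progress and learns nothing about those cuts.

\begin{lemma}\label{lem:local}
Suppose that level $j$ stops $y$, and that $G_i|\ve{u_i}y|\le\delta_i$ for all $i\in I$ with $i\ge j$. Then $f_I(y)\ge-a_J$, and $f_I=f_{I_j}$ near $y$.
\end{lemma}
\begin{proof}
Write $t=t(y)$, and let $i$ range over the elements of $I$ greater than $j$. For the second claim it suffices to show that deleting these cuts does not change $\Psi_j$ near $y$.

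Suppose that $j\notin I$. Then $t\le s_j=a_j\le a_{i-1}$, so Lemma~\ref{lem:params} gives
\[
\ell_i(y)\le\sigma_{i-1}t-2\delta_i\le-t+2a_{i-1}-2\delta_i<p(t)-\delta_i .
\]
Thus \eqref{eq:inactive} applies. Also $f_I(y)\ge p(t)\ge-t\ge-a_J$.

Suppose that $j\in I$. Then $t>0$ and $\eta_jt>5\delta_j$, so
\begin{equation}\label{eq:blocked}
\ell_j(y)\ge\sigma_jt+\eta_jt-4\delta_j>\sigma_jt+\delta_j,\qquad \ell_i(y)\le\sigma_jt-2\delta_i .
\end{equation}
In particular $f_I(y)\ge\ell_j(y)>0$. If $p(t)\ge\sigma_jt$, then \eqref{eq:inactive} applies again. If $p(t)<\sigma_jt$, we use monotonicity of $S_{\delta_i}$ and the identity $S_{\delta_i}(\sigma_jt-2\delta_i,\sigma_jt)=\sigma_jt$. By downward induction they give $\Psi_{j+1}(y)\le\sigma_jt$, with or without the later cuts. By \eqref{eq:blocked}, $\Psi_j=\ell_j$ near $y$ in both cases.
\end{proof}

\section{Complexity Bounds}\label{sec:lower}

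Throughout this section $y_0=x_0$, and $y_1,y_2,\dots$ are the points at which the method calls the oracle. If it stops early, we pad the list with copies of $x_0$.

\subsection{Deterministic Methods}

\begin{theorem}\label{thm:det}
Let $m\ge1$, $n\ge2m+1$, $\theta\in[1/2,\theta_m)$ and $c\in(0,1]$. For every deterministic $L$-free method on $\R^n$ there is a function $f$ satisfying Assumption~\ref{A} such that
\begin{equation}\label{eq:fail}
\min_{0\le i\le m}f(y_i)-f^*>(1-c\kappa^{-\theta})\,\Delta_0 .
\end{equation}
If $\theta=1/2$, this function has $\log_2\kappa\le3^mC_c$, where $C_c=15+2\log_2(1/c)$.
\end{theorem}
\begin{proof}
Take $J=m$, $\epsilon=(c/32)^2$ and $p(t)=-t$, and fix a unit vector $e$. By \eqref{eq:inactive}, every $f_I$ equals $\frac12\nm z^2-t(z)$ near the origin. So the answer at $x_0$ is the value $0$ and the gradient $-e$, and $\Delta_0=1/2$.

We choose $I$ and the vectors $u_j$ while the method runs. When it calls the oracle at $y_j$, the threshold $s_j$ is already determined. Put $j$ in $I$ if and only if $t(y_j)>s_j$. Choose a unit vector $u_j$ orthogonal to $e,u_1,\dots,u_{j-1},y_1,\dots,y_j$, which is possible because $n>2j$. Answer the call using $f_{I_j}$.

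Let $f=f_I$ at the end. Level $j$ stops $y_j$, and $\ve{u_i}{y_j}=0$ for all $i\ge j$. By Lemma~\ref{lem:local}, all answers were those of $f$, and $f(y_j)\ge-a_J$ for every $j$. Lemma~\ref{lem:props} with $\tau=1$ gives $f^*\le-1/2+2a_J$ and $\kappa\le1+10K_J$. Hence
\begin{equation}\label{eq:two}
\min_{0\le i\le m}f(y_i)-f^*\ge(1-6a_J)\Delta_0\qquad\text{and}\qquad\kappa\le25K_J .
\end{equation}
The rest of the proof uses only \eqref{eq:two}; the constant $25$ leaves room for Section~\ref{sec:rand}. Since $25\epsilon<1$ and $\theta\ge1/2$,
\[
6a_J=6(\epsilon/K_J)^\theta\le6(25\epsilon)^\theta\kappa^{-\theta}\le30\sqrt\epsilon\,\kappa^{-\theta}<c\kappa^{-\theta}.
\]
This proves \eqref{eq:fail}.

If $\theta=1/2$, then every $\rho_j$ equals $2$, and $\kappa\le25\epsilon/a_J^2\le1/a_0^2=1/\epsilon_0$. Unrolling $\epsilon_{j-1}=\eta_j^6\epsilon_j^3$ gives
\[
\log_2\frac1{\epsilon_0}=3^J\Big(\log_2\frac1\epsilon+6\sum_{i=1}^Ji\,3^{-i}\Big)\le3^J\Big(10+2\log_2\frac1c+\frac92\Big)\le3^JC_c .\qedhere
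\]
\end{proof}

If the first iteration ends within $m$ calls, then $x_1\in\{y_0,\dots,y_m\}$ and $\phi_1^*\le f^*$. So $\Delta_1$ is at least the left side of \eqref{eq:fail}. Together with Theorems~\ref{thm:fixed} and \ref{thm:loop}, this gives the two main results.

\begin{corollary}\label{cor:exponent}
Let $m\ge1$, $n\ge2m+1$ and $\theta>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] There are $c>0$ and a deterministic $L$-free method on $\R^n$, making at most $m$ calls per iteration, that generates a UES with $\alpha_k\ge c\kappa^{-\theta}$ for all $k$ on every $f$ satisfying Assumption~\ref{A}.
\item[(b)] $\theta\ge\theta_m$.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:loop}
Let $c\in(0,1]$, and let $\bar\kappa$ be so large that $m=\lfloor\log_3\log_2\bar\kappa-\log_3C_c\rfloor\ge1$. Let $n\ge2m+1$. Any deterministic $L$-free method on $\R^n$ that always generates a UES with $\alpha_k\ge c\kappa^{-1/2}$ makes more than $m$ calls in one iteration on some function with $\kappa\le\bar\kappa$.
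\end{corollary}

For $c=1/60$ we have $C_c<27$, so at least $\lfloor\log_3\log_2\bar\kappa\rfloor-2$ calls are needed. Algorithm~\ref{alg:loop} exceeds this by at most four.

\subsection{Later Iterations}\label{sec:later}

A method can store up progress by reporting a weaker certificate than it has. A statement about later iterations must therefore refer to the best gap available from \eqref{eq:phi} after $N$ calls, which is
\[
D_N=\min_{0\le i\le N}f(y_i)-\min_z\max_{0\le i\le N}\phi(z;y_i).
\]

\begin{theorem}\label{thm:later}
Let $N\ge0$, $m\ge1$, $n\ge N+2m+2$, $\theta\in[1/2,\theta_{m+1})$ and $c>0$. For every deterministic $L$-free method on $\R^n$ there is a function $f$ satisfying Assumption~\ref{A} such that $D_N>0$ and
\[
D_{N+m}\ge\min_{0\le i\le N+m}f(y_i)-f^*>(1-c\kappa^{-\theta})D_N .
\]
\end{theorem}
\begin{proof}
Answer at $y_0,\dots,y_N$ using the function $\frac12\nm z^2-t(z)$ where $t(z)\le0$, and $\frac12\nm z^2+t(z)+t(z)^2$ where $t(z)>0$. Write $t_i=t(y_i)$. Let $\bar p$ be the maximum of the line $-t$ and the tangent lines $(1+2t_i)t-t_i^2$ for those $i\le N$ with $t_i>0$. Then
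\[
\max_{i\le N}\phi(z;y_i)=\tfrac12\nm z^2+\bar p(t(z)).
\]
Near each $t_i$, the function $\bar p$ is affine and has the value and slope used in the answer. It equals $-t$ up to its first breakpoint $\tau_0\in(0,\infty]$ and increases afterwards. With $\tau=\min\{1,\tau_0\}$, it follows that $D_N=\tau-\tau^2/2>0$. Let $B$ be the largest absolute slope of $\bar p$.

Now take $J=m+1$ and a small $\epsilon$, noting that $a_0\to0$ as $\epsilon\to0$. Let $p(t)$ be the mean of $\bar p$ over $[t-a_0,t+a_0]$. This is a base with $\Lambda_0=B/a_0$. For small $\epsilon$, it agrees with $\bar p$ near every $t_i$, $i\le N$, and $a_0\le\tau$. Put $1\in I$, with $u_1$ orthogonal to $e,y_1,\dots,y_N$. Treat call $N+j$ by level $j+1$ as in the proof of Theorem~\ref{thm:det}, taking each new direction orthogonal to all points called so far. Let $f=f_I$.

For $i\le N$ we have $p(t_i)\ge|t_i|$, while $\ell_j(y_i)\le|t_i|-3\delta_j$ for all $j\in I$. By \eqref{eq:inactive}, the early answers were those of $f$. By Lemma~\ref{lem:local}, so were the last $m$, and all values returned are at least $-a_J$. Lemma~\ref{lem:props}(ii), applied at $\tau-a_0$, gives $f^*\le-D_N+a_0+2a_J$. Therefore
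\[
\min_{i\le N+m}f(y_i)-f^*\ge D_N-4a_J .
\]
Since $1\in I$, we have $1/a_0\le K_1\le K_J$, so Lemma~\ref{lem:props}(i) gives $\kappa\le12B^2K_J$. Thus $a_J=(\epsilon/K_J)^\theta\le(12B^2\epsilon)^\theta\kappa^{-\theta}$. The numbers $B$ and $D_N$ were fixed before $\epsilon$, so $4a_J<c\kappa^{-\theta}D_N$ when $\epsilon$ is small enough. The first inequality of the theorem follows from \eqref{eq:phi}.
\end{proof}

\subsection{Randomized Methods}\label{sec:rand}

Against a randomized method the function must be fixed in advance. We draw the cuts and their directions at random. Random hidden directions are used as in \cite{WS}, and distant calls are neutralized by a wall function, an idea taken from \cite{BJLLS}.

\begin{theorem}\label{thm:rand}
Let $1\le m\le J$, $\theta\in[1/2,\theta_J)$, $c\in(0,1]$ and $\pi<2^{-J}\sum_{i=m}^J\binom Ji$. If $n$ is large enough, then for every randomized $L$-free method on $\R^n$ there is a function $f$ satisfying Assumption~\ref{A} on which \eqref{eq:fail} holds with probability greater than $\pi$. If $\theta=1/2$, this function has $\log_2\kappa\le3^JC_c$.
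\end{theorem}
\begin{proof}
Take $\epsilon=(c/32)^2$ and $p(t)=-t$. Replace $f_I$ by
\[
\hat f_I=\tfrac12\nm\cdot^2+S_1(W,\Psi_1),\qquad W(z)=4\sqrt{1+\nm z^2}-12 .
\]

\emph{The wall preserves the earlier estimates.} We have $W(0)=-8$. At the point $z_1$ of Lemma~\ref{lem:props}, $W(z_1)\le4\sqrt6-12<\Psi_1(z_1)-1$. So $\hat f_I=f_I$ near $0$ and at $z_1$. The gradient of $W$ is $4$-Lipschitz and has norm at most $4$. Also $\nm{\nabla\Psi_1}^2\le5K_J/4$, because $G_j^2=\eta_j^2s_jK_j\le K_J/4$ for $j\in I$. Lemma~\ref{lem:smax} now gives
\[
\kappa\le1+10K_J+\tfrac12\big(4+\sqrt{5K_J/4}\big)^2\le25K_J .
\]

\emph{Stopped calls.} Let $\zeta>0$ be the minimum of $\delta_i/(8G_i)$ over all $i$ and $I$. It does not depend on $n$. Suppose that level $j$ stops $y$, and that
\begin{equation}\label{eq:orth}
|\ve{u_i}y|\le\zeta\nm y\qquad\text{for all }i\ge j .
\end{equation}
We claim that $\hat f_I(y)\ge-a_J$ and that $\hat f_I=\hat f_{I_j}$ near $y$. For $\nm y\le8$ this follows from Lemma~\ref{lem:local}.

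Let $\nm y>8$. Then $\hat f_I(y)\ge W(y)>2\nm y+4$. For $i\in I$ with $i>j$ we have $\ell_i(y)\le2\nm y-\delta_i$. By monotonicity, $\Psi_{j+1}(y)\le2\nm y$, with or without these cuts. In both cases $\Psi_{j+1}\le W-2$ near $y$. It remains to check that, at a fixed $z$, the value of $S_1(W,\Psi_1)$ does not depend on the innermost value $Q=\Psi_{j+1}(z)$ as long as $Q\le W(z)-2$. Suppose that its derivative in $Q$ is nonzero. Then in each enclosing $S_\delta$ the second argument exceeds the first minus $\delta$, so $S_\delta$ exceeds its second argument by at most $\delta$. Hence $\Psi_1\le Q+\sum_i\delta_i<W-1$. This makes the derivative of the outermost $S_1$ in its second argument vanish, a contradiction. The claim follows.

\emph{The random instance.} Let $n\ge1+Jd$. Let $e$ be the first coordinate vector, and set aside $J$ disjoint blocks of $d$ further coordinates. Independently for each $j$, put $j$ in $I$ with probability $1/2$, and draw $u_j$ uniformly from the coordinate vectors of block $j$.

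Fix the method's random bits and simulate it as follows. Examine the levels in increasing order. If level $j$ stops the pending call, answer that call using $\hat f_{I_j}$ and obtain the next one. Otherwise leave the call pending. End the simulation after $m$ answers or after level $J$.

The call pending at level $j$ and the threshold $s_j$ depend only on earlier levels. Given those levels, the call is stopped with probability exactly $1/2$. So all $m$ calls are answered with probability $2^{-J}\sum_{i=m}^J\binom Ji$. The call pending at level $j$ is also independent of $u_i$ for $i\ge j$, and at most $\zeta^{-2}$ of its coordinates exceed $\zeta$ times its norm. By a union bound, \eqref{eq:orth} fails at some level with probability at most $J^2/(d\zeta^2)$.

If all $m$ calls are answered and \eqref{eq:orth} never fails, the claim shows that the simulation is the true run on $\hat f_I$ and that \eqref{eq:two} holds. For large $d$ this event has probability greater than $\pi$. Averaging over the method's random bits, some fixed instance has the same property. The proof of Theorem~\ref{thm:det} derives \eqref{eq:fail} and the bound on $\kappa$ from \eqref{eq:two}.
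\end{proof}

The choice $J=m$, $\pi=0$ shows that no exponent below $\theta_m$ can be guaranteed almost surely. The choice $J=2m$, $\pi=1/2$ shows that no exponent below $\theta_{2m}$ can be guaranteed with probability $1/2$. It also shows that reaching the accelerated contraction with probability $1/2$ takes at least $\frac12\log_3\log_2\kappa-O(1)$ calls in the worst case.

\begin{remark}
Contraction in expectation is cheaper. After computing $a_1$, make one more trial at $s=2^{-i}$, with $i$ uniform in $\{0,\dots,\lceil\log_2(1/a_1)\rceil\}$. Either $a_1\ge\kappa^{-1/2}$, or one of these values of $s$ lies in $(\kappa^{-1/2}/2,\kappa^{-1/2}]$. By Lemma~\ref{lem:uniform}, the better of the two candidates has expected gain at least $\kappa^{-1/2}/(80(2+\log_2\kappa))$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

An underestimate sequence can have any two of the following: an accelerated contraction at every iteration, a fixed cost per iteration, and no need for the Lipschitz constant. In the model of Definition~\ref{def:method}, and uniformly over dimensions, it cannot have all three. For deterministic methods we found the exact exponent for each fixed budget, and the optimal length of the inner loop up to an additive constant.

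Three questions remain open. Our algorithms are for smooth problems, and we do not know whether the same exponents can be attained for the composite problems of \cite{UES}. For randomized methods with a constant probability of success, our bounds on the inner loop differ by a factor of two. Finally, the hard functions need a dimension that grows with the number of calls, so shorter inner loops may exist in fixed dimension.

\end{document}
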